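# Explicit lower bounds for classification by shallow perceptron networks on random domains

Claude

*Autonomous unpublished manuscript*

**Highlights**

- An explicit function computed by a small network with two hidden layers is hard for shallow classifiers on uniformly scattered points.
- The bounds hold for signum and rectified linear units with unrestricted weights.
- Large output weights are controlled by a random process on convex sets.

**Abstract.** Classification by one-hidden-layer networks with signum or rectified linear units is studied with no restriction on the weights. The target is the checkerboard on $[0,1]^d$ with $d^{25}$ cells per side, which is computed by two hidden layers of polynomial size. It is proven that, for large $d$, every such shallow network with $4\le n\le 2^{cd/\log d}$ units misclassifies at least a fraction $n^{-C\log\log n}$ of the cube, where $c,C>0$ are absolute constants. Consequently, for $d=\lceil\log m\rceil$ and a domain of $m$ independent uniform points, exact classification requires with high probability $m^{\Omega(1/\log\log m)}$ units in one hidden layer. In two hidden layers, a number of signum units polynomial in $\log m$ suffices.

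**Keywords:** Shallow networks; Perceptrons; Depth separation; Classification error; Unrestricted weights

## 1. Introduction

A network with one hidden layer of perceptrons can compute any function on a finite domain, but it may need very many units. Kůrková and Sanguineti (2017) showed by counting that, on a domain of $m$ points, a uniformly random binary function cannot be approximated with a number of units polynomial in $\log m$. They noted that arguments based only on counting do not concern depth as such. Indeed, a random function is also out of reach of deep perceptron networks of that size. To compare architectures, as Bengio and LeCun (2007) proposed, one needs such a lower bound for a function that a small deep network does compute.

The obstacle is the combination of a threshold output with unrestricted weights. Known superpolynomial separations between one and two hidden layers either restrict the weights or measure the distance between real-valued outputs (see Section 7). A classifier, however, only has to get the signs right. Its output may range over many orders of magnitude, and it is unconstrained between the points of a finite domain.

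In this paper, we overcome this obstacle for uniformly distributed inputs and for units with piecewise affine activations. The target is a checkerboard, computed by two hidden layers of signum perceptrons of size polynomial in $d$. We prove that, for large $d$, reducing the classification error below $16^{-d}$ requires $2^{\Omega(d/\log d)}$ units in one hidden layer, while $2^{O(d)}$ units suffice. On $m$ uniformly random points in dimension $\lceil\log m\rceil$, exact classification therefore requires with high probability $m^{\Omega(1/\log\log m)}$ units. We know of no earlier superpolynomial separation of one from two hidden layers for classification of uniform data with unrestricted weights. The error that we guarantee is nearly inverse polynomial in the number of units. We do not prove a constant error.

The proof has two parts. First, the checkerboard remains uncorrelated with perceptrons after any number of sufficiently thin slabs have been masked. Second, every accurate network has a convex section on which its largest weights either are inactive or cancel outside such slabs, while the remaining weights produce a margin.

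Section 2 fixes notation. Section 3 treats networks with a margin, and Section 4 gives upper bounds. Section 5 constructs the convex section. The main results are in Section 6. Section 7 discusses related work and Section 8 concludes.

## 2. Preliminaries

Logarithms are to base 2. Throughout, $d$ exceeds a sufficiently large absolute constant, and $o(1)$ refers to $d\to\infty$, uniformly in all other data.

Let $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ otherwise, and let $\operatorname{sgn}=2\vartheta-1$. We denote by $\mathcal N_n$ the set of functions on $\mathbb R^d$ of the form
$$F(x)=P_0(x)+\sum_{i=1}^nP_i(x)\,\vartheta(v_i\cdot x+b_i),$$
where $v_i\in\mathbb R^d$, $b_i\in\mathbb R$, and the $P_i$ are arbitrary affine functions. This set contains all shallow networks with a linear output and $n$ signum, Heaviside or rectified linear units. The corresponding classifier is $\operatorname{sgn}F$. For an affine $P$, we write $\|P\|$ for the sum of the absolute values of its $d+1$ coefficients.

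For an integer $q\ge d^{25}$, the *checkerboard* and the *classification error* are
$$\chi(x):=\prod_{j=1}^d(-1)^{\lfloor qx_j\rfloor},\qquad \operatorname{err}(F):=\operatorname{vol}\{x\in[0,1]^d\mid \operatorname{sgn}F(x)\ne\chi(x)\}.$$

Volumes of convex sets are taken in their affine hulls, and $\|u\|_K:=\sup_K|u|$. We use the following case of the multivariate Remez inequality.

**Theorem 2.1** (Brudnyi & Ganzburg, 1973). *Let $K$ be a bounded convex set of dimension at most $d$, let $E\subseteq K$ occupy a fraction $\lambda>0$ of its volume, and let $u$ be affine. Then $\|u\|_K\le(4d/\lambda)\|u\|_E$.*

For $y$ uniform in $K$, this gives the first of the following bounds, and integration gives the second:
$$\Pr(|u(y)|\le\rho)\le\frac{4d\rho}{\|u\|_K},\qquad \mathbb E|u(y)|^{-1/2}\le4\sqrt d\,\|u\|_K^{-1/2}.\tag{1}$$

A finite family of slabs $\{|u_j|\le r_j\}$, with $u_j$ affine and $r_j>0$, is called *thin on $K$* if
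$$\sum_j\big(r_j/\|u_j\|_K\big)^{1/2}\le d^{-4}.$$

## 3. Lower bounds for networks with a margin

In this section, we show that a network with a margin cannot confine its errors to a thin family of slabs.

By a *potential* we mean a finite sum $\Phi=\sum_jc_j(r_j^2+u_j^2)^{-1/4}$ with $c_j\ge0$, $r_j>0$ and $u_j$ affine. The weight $e^{-\Phi}$ will mask the slabs. The next estimate does not depend on the number of terms in $\Phi$.

**Lemma 3.1.** *Let $x=x_0+d^{-16}z$, where $z$ is a standard Gaussian vector in a subspace of $\mathbb R^d$ of codimension at most $d/5$. Let $g$ be a measurable function of two linear forms with $|g|\le1$, and let $\Phi$ be a potential. Then*
$$\big|\mathbb E\,\chi(x)g(x)e^{-\Phi(x)}\big|\le2^{-d/25}.$$

**Proof.** Let $T(k)\le1$ be the supremum of the left-hand side over all data with codimension $k$. It suffices to prove
$$T(k)\le2^{-d/4}+\tfrac12T(k+1)\qquad(k\le d/4),\tag{2}$$
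because (2) can then be iterated at least $d/20$ times.

Write $u_j=b_j+a_j\cdot z$ with $a_j$ in the subspace. Put $\delta=d^{-4}$ and $\bar r_j=\max(r_j,\delta|a_j|)$. Split $\Phi=\Phi_0+\Phi_1$, where
$$\Phi_0=\sum_jc_j(\bar r_j^2+u_j^2)^{-1/4},\qquad \Phi_1=\sum_jc_j\varphi_j(u_j),$$
and $\varphi_j(u)=(r_j^2+u^2)^{-1/4}-(\bar r_j^2+u^2)^{-1/4}\ge0$.

*The part $\Phi_1$.* Only indices with $\bar r_j=\delta|a_j|>r_j$ contribute. For these, let $m_j=|a_j|+|b_j|$, and let $\Sigma$ be the sum of $c_jm_j^{-1/2}$ over them. We have $\varphi_j(u)\le\min(|u|^{-1/2},\bar r_j^2|u|^{-5/2})$, so $\int\varphi_j\le6\bar r_j^{1/2}$. On $|u|\le m_j/4$, the density of $u_j$ is $O(1/m_j)$. Elsewhere, $\varphi_j=O(\delta^2m_j^{-1/2})$. Hence $\mathbb E\Phi_1=O(\delta^{1/2}\Sigma)$.

On the other hand, $\Phi\ge\Sigma/(2\sqrt d)$ whenever $|z|\le d$, and $\Pr(|z|>d)\le e^{-d}$. So if $\Sigma\ge2d^{3/2}$, then $\mathbb Ee^{-\Phi}\le2e^{-d}$, which is below the right-hand side of (2). Otherwise $\mathbb E\Phi_1\le1/2$, and we use the identity
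$$e^{-\Phi}=e^{-\Phi_0}-\sum_jc_j\varphi_j(u_j)\int_0^1e^{-((1-\lambda)\Phi_0+\lambda\Phi)}\,d\lambda .$$
Each $(1-\lambda)\Phi_0+\lambda\Phi$ is a potential. Conditioning the $j$th term on $u_j$ raises the codimension by one. Thus the sum contributes at most $T(k+1)\,\mathbb E\Phi_1\le T(k+1)/2$.

*The part $\Phi_0$.* It remains to show that $|\mathbb E\chi ge^{-\Phi_0}|\le2^{-d/4}$. For $|\operatorname{Im}z|<\delta/2$, every $\bar r_j^2+u_j^2$ has positive real part. So $e^{-\Phi_0}$ is analytic there and has modulus at most 1.

By choosing a maximal minor, parametrize the support of $x$ by $D=d-k$ of the coordinates, so that the others are affine in them with linear coefficients of modulus at most 1. The linear part of this parametrization has norm at most $d$. The expectation becomes
$$\int_{\mathbb R^D}\chi_D\,\Theta,\qquad \Theta=G\,\gamma\,e^{-\Phi_0}.$$
Here $\chi_D$ is the $D$-dimensional checkerboard and $\gamma$ is a Gaussian density with covariance at least $d^{-34}I$. The function $G$ satisfies $|G|\le1$ and is constant along a subspace $U$ of codimension $k+2$. By Poisson summation, the periodization of $\gamma$ modulo $(2/q)\mathbb Z^D$ is at most twice the uniform density on the torus.

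The Fourier coefficients of $\chi_D$ are at the frequencies $\pi q\nu$ with all $\nu_j$ odd. Their squared moduli $\prod_j4/(\pi\nu_j)^2$ form a product probability distribution. Call $\nu$ *low* if its projection on $U$ has length at most $1/d$.

Choose $k+2$ coordinates that determine the others on $U^\perp$ with coefficients of modulus at most 1. Two low vectors that agree in these coordinates differ in every coordinate by at most $2(k+3)/d<1$, so they coincide. Therefore the low part of $\chi_D$ has $L^2$ norm at most $(2/\pi)^{D-k-2}$ on the torus. It contributes at most $2(2/\pi)^{d/2-2}$ to the integral.

Every other $\nu$ satisfies $\nu\cdot b>d^{-3/2}$ for some $b$ among the vectors of a fixed orthonormal basis of $U$ and their negatives. Let $\Theta_b$ be obtained from $\Theta$ by shifting the argument of $\gamma e^{-\Phi_0}$ by $-\mathrm i\,d^{-22}b$. Then $|\Theta_b|\le2\gamma$. Write $\widehat\Theta(\nu)=\int\Theta(x)e^{-\mathrm i\pi q\nu\cdot x}dx$. Cauchy's theorem on lines parallel to $b$ gives
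$$\widehat{\Theta_b}(\nu)=e^{\pi qd^{-22}\nu\cdot b}\,\widehat\Theta(\nu).$$
Parseval's identity for the periodization gives $\sum_\nu|\widehat{\Theta_b}(\nu)|^2\le16$. So the sum of $|\widehat\Theta(\nu)|^2$ over the frequencies that are not low is at most $32de^{-2d}$. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{32d}\,e^{-d}$. The two contributions total less than $2^{-d/4}$. □

We now pass from Gaussian measures to convex sets.

**Proposition 3.2.** *Let $S\subset[0,1]^d$ be a convex set of dimension $d-1$ and volume at least $4^{-d}$, with a family of slabs that is thin on $S$. Let $G=\sum_lQ_l\,\mathbf 1[\ell_l>0]$ be a finite sum with affine $Q_l,\ell_l$, and let $M>0$ satisfy $\sum_l\|Q_l\|\le M$. Suppose that $|G|\ge2^{-d/50}M$ on at least a fraction $1/(4d)$ of $S$. Then at least a fraction $2^{-d}$ of $S$ consists of points that lie outside all the slabs and satisfy $\chi G<0$.*

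**Proof.** Put $\Phi=2d\sum_jr_j^{1/2}(r_j^2+u_j^2)^{-1/4}$. On every slab, $\Phi\ge d$. By (1), the mean of $\Phi$ on $S$ is at most $8d^{-5/2}$. So at least a fraction $1/(5d)$ of $S$ satisfies both $\Phi\le1/2$ and $|G|\ge2^{-d/50}M$.

By John's theorem (see Ball, 1997), the closure of $S$ contains an ellipsoid, with center $x_0$ say, whose $d$-fold dilation contains $S$. Its semi-axes are at most $\sqrt d$. Fewer than $d/6$ of them are below $d^{-12}$, since otherwise $\operatorname{vol}S\le d^{d}d^{d/2}d^{-2d}<4^{-d}$. Let $z$ be standard Gaussian in the span of the other axes, let $x'$ be uniform in $S$ and independent of $z$, and put
$$x=(1-d^{-3})x'+d^{-3}(x_0+d^{-13}z).$$
Given any $z$ with $|z|\le d$, the point $x$ lies in $S$ almost surely, with density at most $1+2d^{-2}$ times the uniform one. Given $x'$, it is distributed as in Lemma 3.1.

Truncate the coordinates occurring in the $Q_l$ to $[0,1]$, which does not change $G$ on $S$. Then $G$ is a combination of functions $g$ as in Lemma 3.1, with total absolute weight at most $M$. Hence $|\mathbb E\chi Ge^{-\Phi}|\le2^{-d/25}M$. If the conclusion failed, we would also have
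$$\mathbb E\chi Ge^{-\Phi}\ge\frac{2^{-d/50}M}{12d}-2M\big(2e^{-d}+2\cdot2^{-d}\big)>2^{-d/25}M.\qquad\square$$

## 4. Representations of the checkerboard by perceptron networks

The following upper bounds serve for comparison with the results of Section 6.

**Proposition 4.1.** *(i) A network with two hidden layers of $d(q-1)$ signum perceptrons each computes $\chi$ on $[0,1)^d$.*

*(ii) Some shallow network with at most $q\,2^{12d}$ signum perceptrons has error less than $16^{-d}$.*

**Proof.** (i) The integer $T=\sum_j\lfloor qx_j\rfloor$ is an affine function of the outputs $\operatorname{sgn}(x_j-l/q)$, $1\le l<q$. Moreover, $\chi=1+2\sum_{l=1}^{d(q-1)}(-1)^l\vartheta(T-l)$.

(ii) Almost everywhere, $\chi$ is the sign of $\prod_j\sin(\pi qx_j)$. This product is an average of $2^d$ sinusoids in the variables $\pi q\,\nu\cdot x$, $\nu\in\{\pm1\}^d$. Each sinusoid can be approximated on the cube within $t=2^{-10d}$ by a step function with at most $4qd/t$ steps. The mean of $|\sin|^{-1/2}$ is less than 2. So the product has modulus at most $t$ on a set of volume less than $2^d\sqrt t=16^{-d}$. □

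## 5. Estimates of effective output weights

In this section, we construct the convex set to which Proposition 3.2 will be applied. Units with nearly coincident hyperplanes may have huge weights that cancel outside a thin slab. We therefore collect such units into clusters, move towards a heaviest cluster, and resolve the nearby clusters more finely. This is repeated until a cluster that we cannot resolve is itself the heaviest.

Let $p=\lceil C_0\log d\rceil$. The absolute constant $C_0$ is chosen large enough for the finitely many inequalities of the form $\beta^p\le d^{-a}$, with numerical $\beta<1$ and $a$, used below. Put
$$k_0=2^{d/(200p)},\qquad\kappa_*=k_0^{-2p}=2^{-d/100}.$$
Note that $k_0$ exceeds every fixed power of $d$. Throughout this section we assume that
$$F\in\mathcal N_n,\qquad 1\le n\le k_0^{1/10},\qquad\operatorname{err}(F)<16^{-d}.\tag{3}$$

We may suppose that all $v_i\neq0$. A random unit vector $\zeta$ satisfies $|v_i\cdot\zeta|\ge|v_i|/(n\sqrt d)$ for all $i$ with positive probability. Fix such a $\zeta$ and write $x=y+s\zeta$ with $y\perp\zeta$. After changing $P_0$ and some signs, we have, off the hyperplanes of the units,
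$$F=P_0+\sum_{i=1}^nP_i\,\mathbf 1[s>t_i(y)].$$
Here each $t_i$ is affine, and $s-t_i(y)$ is $n\sqrt d$-Lipschitz in $x$.

For a nonempty set $B$ of indices, let $t_B=t_{\min B}$ and $P_B=\sum_{i\in B}P_i$. Define the *intensity* of $B$ as
$$\mu(B)=\|P_B\|/|B|.$$
In any partition of $B$, some part has intensity at least $\mu(B)$. Adding a suitable small positive constant to every $P_i$ preserves (3) and makes all intensities positive.

### 5.1. Clusters and groups

Stage $j$ of the construction has a convex set $K_j\subset\zeta^\perp$ and a set $N_j$ of *active* indices. At stage 0, $K_0$ is the projection of the cube and all indices are active. For $j\ge1$, put $k_j=|N_j|$. For all $j\geq 0$, put
$$\kappa_j=k_0^{-p-1}(k_j/k_0)^{p/100}\ge\kappa_*.$$
Within one stage we write $k,\kappa$ for $k_j,\kappa_j$. The distance between indices $i$ and $l$ at stage $j$ is $\|t_i-t_l\|_{K_j}$.

A set $S\subseteq\{1,\dots,n\}$ is *tight* if $\operatorname{diam}S\le\kappa|S|^p$. *Clusters* are the connected components of the relation of lying in a common tight set. The set $N_j$ will always be a union of clusters (Lemma 5.2).

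A cluster $H\subseteq N_j$ is *dominant* if $|H|>2k/3$. There is at most one, and there is none at stage 0. Put $R(m)=\kappa(mk)^{p/2}$. Link two nondominant clusters $B,B'\subseteq N_j$ if their minimal distance is at most $R(\max(|B|,|B'|))$. The union of the clusters in a connected component of this graph is a *group*. For a group $\Gamma$, let $\mu^*(\Gamma)$ be the largest intensity of its clusters.

**Lemma 5.1.** *Every cluster $B$ and every group $\Gamma$ satisfy*
$$\operatorname{diam}B\le r_B:=3\kappa|B|^p,\qquad\operatorname{diam}\Gamma\le z_\Gamma:=3R(|\Gamma|),\qquad|\Gamma|\le5k/6.$$
*If there is a dominant cluster $H$, then $\sum_\Gamma(z_\Gamma/r_H)^{1/2}\le(3/4)^{p/4}$. In particular, $z_\Gamma\le r_H$.*

**Proof.** Choose disjoint tight sets $S_1,S_2,\ldots\subseteq B$ greedily, largest first. Let $S_a^*$ be the union of the tight sets that meet $S_a$ and have at most $|S_a|$ elements. Then $\operatorname{diam}S_a^*\le3\kappa|S_a|^p$, and every tight subset of $B$ lies in some $S_a^*$. By connectedness, $\operatorname{diam}B\le3\kappa\sum_a|S_a|^p\le r_B$.

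A nondominant active cluster has $r_B\le R(|B|)$. Following a simple path of clusters, we get
$$\operatorname{diam}\Gamma\le3\sum_{B\subseteq\Gamma}R(|B|)\le\min\big\{z_\Gamma,\ 3\kappa|\Gamma|k^{p-1}(2/3)^{p/2-1}\big\}.$$
If $\Gamma$ is a single cluster, then $|\Gamma|\le2k/3$. Otherwise $\Gamma$ is not tight, so $(|\Gamma|/k)^{p-1}<3(2/3)^{p/2-1}$. As $\sqrt{2/3}<5/6$, the size bound follows.

Finally, $z_\Gamma/r_H\le(9|\Gamma|/4k)^{p/2}$ and $\sum_\Gamma9|\Gamma|/4k\le3/4$. □

### 5.2. The selection process

At every stage, the groups are examined in decreasing order of $\mu^*$, with ties broken by a fixed rule.

**Stage 0.** Start with $Z=[0,1]^d$. When $\Gamma$ is examined, *select* it if both sides of the hyperplane $s=t_\Gamma(y)$ have volume at least $1/(20n)$ in $Z$. Otherwise *cut it off*: remove from $Z$ the smaller side together with the slab $|s-t_\Gamma(y)|<2z_\Gamma$, and pass to the next group.

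The indicators of a group that has been cut off are constant on $Z$. Since $z_\Gamma\le k_0^{-2}$ and $\operatorname{vol}K_0\le\sqrt d$, the convex set $Z$ always has volume at least $0.9$. Some group must be selected, for otherwise $F$ would be affine on $Z$. The sign of an affine function changes at most once on each line parallel to an axis, so it differs from $\chi$ on nearly half of the cube. This would contradict (3).

Let $N_1$ be the selected group and let $S_0$ be the section of $Z$ by its hyperplane. Volumes of parallel sections are unimodal, so $\operatorname{vol}S_0\ge1/(20n\sqrt d)$. A convex subset of the cube has surface area at most $2d$, hence inradius at least its volume divided by $2d$. Thus $Z$ contains a ball of radius $1/(40nd)$ on each side of $S_0$. By convexity, it contains such a ball centered at some $x_0\in S_0$.

Let $S_1=(x_0+S_0)/2$ and let $K_1$ be its projection on $\zeta^\perp$. Then $Z$ contains the $1/(80nd)$-neighborhood of $S_1$. The set $K_1$ contains a ball of radius $1/(80n^2d^{3/2})$, and
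$$\operatorname{vol}K_1\ge2^{-d}/(20n^2d).\tag{4}$$

Now draw $y$ uniformly from $K_1$. This point determines the branches taken in the later stages.

**Stage $j\ge1$.** If there is no dominant cluster, select the first group as $N_{j+1}$ and put $K_{j+1}=K_j$.

If there is a dominant cluster $H$, draw $\tau$ uniformly from $[2r_H,3r_H]$, using fresh randomness, and define the two *walls* $\sigma_j^\pm=t_H\pm\tau$. Start with $H'=H$ and $C=K_j$, and repeat the following steps.

1. If no group is left, or the next group $\Gamma$ has $\mu^*(\Gamma)\le\mu(H')$, *halt* the process with the final set $K=C$.
2. Otherwise split $C$ into two *caps*, $C\cap\{t_\Gamma>\sigma_j^+\}$ and $C\cap\{t_\Gamma<\sigma_j^-\}$, and the remainder $C\cap\{\sigma_j^-\le t_\Gamma\le\sigma_j^+\}$.
3. If $y$ lies in a cap, select $N_{j+1}=\Gamma$, let $K_{j+1}$ be that cap, and go to stage $j+1$. Otherwise *absorb* $\Gamma$: add it to $H'$ and replace $C$ by the remainder.

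We *abort* if $y$ falls into a cap of volume less than $d^{-2}(|\Gamma|/k_j)\operatorname{vol}K_j$, or into a remainder of volume less than $d^{-2}\operatorname{vol}K_j$. The remainders are nested, so this has probability at most $3d^{-2}$ per stage.

At the end of any stage, including the first and the last, the clusters of the groups that were not selected, absorbed or cut off are *retired*. A retired cluster $B$ keeps the value $r_B$ of its own stage.

Since $k_{j+1}\le5k_j/6$, and the process halts when $k_j=1$, there are at most $d/(400p)$ stages. So an abort has probability $o(1)$. If the process halts, then (4) and the lower bounds on the volumes of caps and remainders give
$$\operatorname{vol}K\ge4^{-d}.\tag{5}$$

We denote the walls of the last stage by $\sigma^\pm$. If $\Gamma$ was selected at an earlier stage, then it contains the last dominant cluster, and the last $\tau$ is at most $3z_\Gamma$. Hence
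$$\|\sigma^\pm-t_\Gamma\|_K\le4z_\Gamma.\tag{6}$$

The *history* is the record of the numbers $\tau$ and of the branches taken. Given the history before stage $j$, the point $y$ is uniform in $K_j$. Given a complete halting history, it is uniform in $K$.

### 5.3. Properties of the process

**Lemma 5.2.** *For $j\ge1$ and every affine $u$,*
$$\|u\|_{K_{j-1}}/\kappa_{j-1}\le d^{-5}\|u\|_{K_j}/\kappa_j.\tag{7}$$
*Consequently, every index set $S$ whose diameter at stage $j$ is at most $d^5\kappa_j|S|^p$ lies in one cluster of stage $j-1$. In particular, the clusters of stage $j$ refine those of stage $j-1$.*

**Proof.** For $j=1$, the ball in $K_1$ gives $\|u\|_{K_0}\le80n^2d^2\|u\|_{K_1}$, while $\kappa_0/\kappa_1\ge k_0^{0.9}$. For $j\ge2$, put $a=k_{j-1}/k_j\ge6/5$. Theorem 2.1 gives $\|u\|_{K_{j-1}}\le4d^3a\|u\|_{K_j}$, while $\kappa_{j-1}/\kappa_j=a^{p/100}\ge4d^8a$. By (7), the set $S$ is tight at stage $j-1$. □

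The next lemma replaces an assumption of bounded weights.

**Lemma 5.3.** *Suppose that the process halts, and let $\mu$ be the intensity of the set $H'$ of the last stage. Then every retired cluster has intensity at most $\mu$.*

**Proof.** At the end of stage $j$, let $\mu_j$ be the value of $\mu^*$ on the selected group, or $\mu(H')$ if the process halts. Clusters retired at stage $j$ have intensity at most $\mu_j$. So it suffices to prove $\mu_j\ge\mu_{j-1}$ for $j\ge1$.

At the end of stage $j$, the set $N_j$ is partitioned into $H'$, if present, and the clusters of the unabsorbed groups. The largest intensity of these parts is $\mu_j$.

Each part lies in one cluster of stage $j-1$. For the clusters, this is Lemma 5.2. For $i\in H'$, we have $|t_i-t_H|\le4r_H$ on the current set $C$, hence $\|t_i-t_H\|_{K_j}\le16d^3r_H$ by Theorem 2.1. So Lemma 5.2 applies to $H'$ as well.

Thus the cluster of stage $j-1$ in $N_j$ that has intensity $\mu_{j-1}$ is a union of parts. One of these parts has intensity at least $\mu_{j-1}$. □

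The selected group depends on $y$, so its hyperplane might tend to lie very close to a retired hyperplane at that point. Convexity excludes this.

**Lemma 5.4.** *Fix the history before stage $j\ge1$, an affine function $b$, and numbers $0<\rho\le X$. If there is a dominant cluster $H$, assume that $r_H\ge X/6$ or $\|b-t_H\|_{K_j}\ge X$. Then the probability that at least one of the following events occurs is at most $36d\sqrt{\rho/X}$:*

*(a) $|b(y)-\sigma_j^\pm(y)|\le\rho$ for one of the walls;*

*(b) a group $\Gamma$ with $\|b-t_\Gamma\|_{K_j}\ge X$ is selected, and $|b(y)-t_\Gamma(y)|\le\rho$.*

**Proof.** Without a dominant cluster, this follows from (1). Otherwise put $\rho'=\sqrt{\rho X}$. For each wall,
$$\Pr(|b(y)-\sigma_j^\pm(y)|\le\rho')\le12d\rho'/X.\tag{8}$$
Indeed, if $r_H\ge X/6$, this follows from the uniformity of $\tau$. If not, then $\|b-\sigma_j^\pm\|_{K_j}\ge X/2$, and (1) applies. The events in (8) include (a).

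Fix $\tau$. This determines the whole sequence of caps that can occur. Call a cap of $\Gamma$ *flat* if $|b-t_\Gamma|\le\rho'$ throughout it. By (1), the caps that are not flat contribute at most $4d\rho/\rho'$ to the probability of (b).

We claim that all flat upper caps but at most one lie in $\{|b-\sigma_j^+|\le\rho'\}$. On each of them, $b-\sigma_j^+>-\rho'$. Take the first one containing a point $y_1$ with $b-\sigma_j^+>\rho'$. Suppose that the corresponding remainder also contained such a point $y_2$. On the segment from $y_1$ to $y_2$, there would be a point of the closure of the cap at which $t_\Gamma=\sigma_j^+$. Flatness gives $b-\sigma_j^+\le\rho'$ there. This is impossible, since the affine function $b-\sigma_j^+$ exceeds $\rho'$ at both endpoints. Hence $b-\sigma_j^+\le\rho'$ on all later caps, and the claim follows.

The exceptional cap matters for (b) only if its group satisfies $\|b-t_\Gamma\|_{K_j}\ge X$. In that case it has probability at most $4d\rho'/X$ by (1). Lower caps are treated in the same way. The total is at most $4d\rho/\rho'+32d\rho'/X$. □

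For a halting history, let $\mathcal S$ be the following family of slabs in $\zeta^\perp$:

- $\{|t_B-\sigma^\pm|\le2r_B\}$, for every retired cluster $B$ and both final walls;
- $\{|t_\Gamma-\sigma_j^\pm|\le5z_\Gamma\}$, for every stage $j$ with a dominant cluster, every group $\Gamma$ of that stage, and both of its walls.

**Lemma 5.5.** *With probability $1-o(1)$, the process halts and $\mathcal S$ is thin on $K$.*

**Proof.** Since $y\in K$, it suffices to bound by $d^{-4}$ the sum of $(r/|u(y)|)^{1/2}$ over the slabs $\{|u|\le r\}$ of $\mathcal S$.

For the second kind of slab, average over $\tau$ and use Lemma 5.1. The expected sum is $O((3/4)^{p/4})$ per stage. So the total is at most $d^{-5}$ with probability $1-o(1)$.

For the first kind, let $B$ be a nondominant active cluster of stage $i$. Put
$$w=|B|/k_i\le2/3,\qquad\Lambda=\kappa_ik_i^p,\qquad X=\Lambda w^{3p/5},\qquad\rho=\Lambda w^{4p/5}.$$
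Then $r_B=3\Lambda w^p$. At stage $i$, the distance from $B$ to every other group exceeds $\Lambda w^{p/2}\geq X$.

Call a stage $j\ge\max(i,1)$ *critical* for $B$ if $k_j\ge w^2k_i$. Stage $\max(i,1)$ is critical; for $i=0$ this holds because $n^2<k_0$.

We apply Lemma 5.4 with $b=t_B$ at stage $j=i$ when $i\ge1$, and at all later critical stages if $B$ is retired. For $j=i$, its hypothesis holds because $X\le r_H$ by Lemma 5.1. For critical $j>i$, inequality (7) gives
$$\|t_B-t_l\|_{K_j}\ge(\kappa_j/\kappa_i)\Lambda w^{p/2}\ge\Lambda w^{p/50+p/2}\ge X\qquad(l\in N_j).$$
Each application excludes an event of probability at most $36dw^{p/10}$. The numbers $w$ of one stage sum to at most 1. So the excluded events have total probability at most $36d^3(2/3)^{p/10-1}=o(1)$.

Suppose that none occurs and that the process halts. Let $B$ be retired and let $j$ be its last critical stage. If $j$ is the final stage, then $|t_B(y)-\sigma^\pm(y)|>\rho$. Otherwise, the group $\Gamma$ selected at stage $j$ satisfies $|t_B(y)-t_\Gamma(y)|>\rho$ and $|\Gamma|<w^2k_i$. Then $4z_\Gamma\le12\Lambda w^p\le\rho/2$, and (6) gives $|t_B(y)-\sigma^\pm(y)|\ge\rho/2$.

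In both cases, the two slabs of $B$ contribute at most $7w^{p/10}$. The sum over all retired clusters is at most $7d(2/3)^{p/10-1}\le d^{-5}$. □

At a stage with dominant cluster $H$, call $y$ *crowded* if more than $|H|/4$ inactive indices $i$ satisfy $|t_i(y)-t_H(y)|\le3r_H$.

**Lemma 5.6.** *The probability that $y$ is crowded at some stage is $o(1)$.*

**Proof.** Let $D_1\le D_2\le\cdots$ be the distances $\|t_i-t_H\|_{K_j}$ of the inactive indices. The union of $H$ with the first $l$ of them does not lie in one cluster of stage $j-1$. Its diameter is at most $2\max(D_l,r_H)$, so Lemma 5.2 gives $D_l>d^5\kappa_j(|H|+l)^p/2$. By (1), the expected number of indices in question is at most
$$72d^{-4}\sum_{l\ge1}\Big(\frac{|H|}{|H|+l}\Big)^p\le\frac{72d^{-4}|H|}{p-1}.$$
Apply Markov's inequality and sum over the stages. □

## 6. Estimates of classification errors of shallow networks

We now combine Sections 3 and 5.

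**Theorem 6.1.** *There are absolute constants $c>0$ and $d_0$ with the following property. If $d\ge d_0$, $q\ge d^{25}$ and $n\le2^{cd/\log d}$, then every $F\in\mathcal N_n$ satisfies*
$$\operatorname{err}(F)\ge16^{-d}.$$
*The same holds with $-\chi$ in place of $\chi$.*

**Proof.** All properties of $\chi$ that we use are shared by $-\chi$. For small $c$, a counterexample satisfies (3), so we can run the process of Section 5. Put $\eta=\kappa_*/(nd)$ and $V=\{0,\eta e_1,\dots,\eta e_d\}$, where the $e_i$ are the coordinate vectors. For a halting history, let $x^\pm(y)=y+\sigma^\pm(y)\zeta$. By (6), all points $x^\pm(y)+h$ with $y\in K$ and $h\in V$ are within $5k_0^{-2}$ of $S_1$. Hence they lie in $Z$.

*Choice of a history.* Let $E$ be the set of $x$ such that $x+h$ is a misclassified point of the cube for some $h\in V$. Then $\operatorname{vol}E\le(d+1)16^{-d}$.

Given $y$ and the earlier history, each $\sigma_j^\pm(y)$ is uniform in an interval of length at least $\kappa_*$. By Fubini's theorem and (4), the probability that some point $y+\sigma_j^\pm(y)\zeta$ lies in $E$ is at most
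$$\frac{2d\operatorname{vol}E}{\kappa_*\operatorname{vol}K_1}\le4^{-d}.$$
By Lemmas 5.5 and 5.6 and Markov's inequality, there is therefore a halting history such that:

(i) $\mathcal S$ is thin on $K$;

(ii) at most a tenth of $K$ is crowded at the last stage;

(iii) less than a fraction $2^{-d}$ of the points $y\in K$ have $x^+(y)\in E$ or $x^-(y)\in E$.

Fix this history. Let $H$, $H'$ and $\mu=\mu(H')>0$ refer to its last stage.

*The network near the walls.* Let $y\in K$ lie outside all slabs of $\mathcal S$. Every index is of one of the following four kinds.

- It was cut off at stage 0. Its indicator is constant on $Z$.
- It belongs to a retired cluster $B$. Then $t_i(y)$ is on the same side of each final wall as $t_B(y)$.
- It was dominant or absorbed at an earlier stage $j$. Then $t_i(y)$ lies between the walls of stage $j$. By (6), both final walls lie outside that interval, on the side determined by the selected cap.
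- It belongs to $H'$. Then $t_i(y)$ lies between the final walls.

In the last three cases, $|t_i(y)-\sigma^\pm(y)|\ge\kappa_*$, so a shift by $h\in V$ changes no indicator. Thus, at the points $x^\pm(y)+h$, the function $F$ agrees with the affine function
$$A_y^\pm=Q^\pm+\sum_{B\text{ retired}}P_B\,\mathbf 1[\sigma^\pm(y)>t_B(y)].\tag{9}$$
Here $Q^\pm$ are affine functions independent of $y$, and $Q^+-Q^-=P_{H'}$. By Lemma 5.3, the sum of the norms of the terms in (9) is at most $M^\pm:=\|Q^\pm\|+n\mu$.

*The margin.* Suppose in addition that $y$ is not crowded. The retired clusters lying between the walls contain fewer than $|H|/2$ indices that were active at the last stage, and at most $|H|/4$ others. Hence
$$\|A_y^+-A_y^-\|\ge\mu\big(|H'|-\tfrac34|H|\big)\ge\mu/4.$$
So $\|A_y^\pm\|\ge\mu/8$ for one of the signs. For this sign, $\|A_y^\pm\|\ge M^\pm/(24n)$. This is immediate if $\|Q^\pm\|\le2n\mu$, and otherwise $\|A^\pm_y\|\ge\|Q^\pm\|-n\mu\ge M^\pm/3$.

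Every affine $A$ and every $x$ in the cube satisfy $\|A\|\le(5d/\eta)\max_{h\in V}|A(x+h)|$. Therefore, for some $h\in V$,
$$|A_y^\pm(x^\pm(y)+h)|\ge\frac{\kappa_*M^\pm}{120n^2d^2}\ge2^{-d/50}M^\pm.\tag{10}$$

By (i), (ii) and (1), the points $y$ considered fill at least $4/5$ of $K$. So one fixed choice of the sign and of $h$ satisfies (10) on at least a fraction $1/(4d)$ of $K$.

For this choice, let $S=\{x^\pm(y)+h\mid y\in K\}$. By (5), $\operatorname{vol}S\ge4^{-d}$. On $S$, the point $y$ is an affine function of $x$. Hence Proposition 3.2 applies to the function given by (9) and the slabs $\mathcal S$. It yields $\chi F<0$ on at least a fraction $2^{-d}$ of $S$, contradicting (iii). □

For $q=d^{25}$, Proposition 4.1(ii) shows that the exponent $cd/\log d$ is optimal up to a factor $O(\log d)$. Smaller networks have correspondingly larger errors.

**Corollary 6.2.** *There is an absolute constant $C$ such that, under the assumptions of Theorem 6.1 and for $n\ge4$, every $F\in\mathcal N_n$ satisfies*
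$$\operatorname{err}(F)\ge n^{-C\log\log n}.$$

**Proof.** Let $d'\ge d_0$ be the least integer with $n\le2^{cd'/\log d'}$. Then $d'\le d$ and $d'=O(\log n\log\log n)$. Fixing the last $d-d'$ coordinates turns $\chi$ into plus or minus the $d'$-dimensional checkerboard. Apply Theorem 6.1 to each such restriction and integrate. □

Finally, we return to finite domains.

**Theorem 6.3.** *There is an absolute constant $c'>0$ with the following property. Let $0<\alpha\le1/4$ and let $m$ be sufficiently large in terms of $\alpha$. Let $\log m\le d\le m^{1/4}$ and $q\ge d^{25}$, and let $X$ consist of $m$ independent uniform points of $[0,1]^d$. Then, with probability at least $1-e^{-\sqrt m}$, every $F\in\mathcal N_n$ with*
$$n\le m^{c'\alpha/\log\log m}$$
*satisfies $\operatorname{sgn}F\ne\chi$ on at least $m^{1-\alpha}/2$ points of $X$.*

**Proof.** Take $c'=\min(c,1/C,1)$ and the largest admissible $n$. By Corollary 6.2, every $F\in\mathcal N_n$ has $\operatorname{err}(F)\ge m^{-\alpha}$.

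We count the dichotomies of $2m$ points, using the bound for linear dichotomies (Cover, 1965). The hidden units have $e^{O(nd\log m)}$ joint activation patterns. For each pattern, $\operatorname{sgn}F$ is a linear threshold function of $(n+1)(d+1)$ features. So the maximal number of dichotomies is $\Pi(2m)=e^{O(nd\log m)}$.

Let $\widehat{\operatorname{err}}$ denote the fraction of misclassified points of $X$. Vapnik's relative deviation inequality (Anthony & Shawe-Taylor, 1993) states that
$$\Pr\Big(\exists F:\ \operatorname{err}(F)-\widehat{\operatorname{err}}(F)>\lambda\sqrt{\operatorname{err}(F)}\Big)\le4\,\Pi(2m)\,e^{-\lambda^2m/4}.$$
Take $\lambda=m^{-\alpha/2}/2$. Since $nd\le\sqrt m$ and $\lambda^2m\ge m^{3/4}/4$, the right-hand side is at most $e^{-\sqrt m}$. Outside this event, $\widehat{\operatorname{err}}(F)\ge\operatorname{err}(F)/2$ for all $F$. □

At a misclassified point, $|\chi-F|\ge1$. So the theorem also bounds from below the $\ell_1$ and $\ell_2$ errors on $X$ of networks with a linear output. For $d=\lceil\log m\rceil$ and $q=d^{25}$, Proposition 4.1(i) computes the same function exactly with $O(\log^{26}m)$ signum perceptrons in two hidden layers.

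## 7. Discussion

The closest classical results concern Boolean inputs. Exponential lower bounds for one hidden layer are known when the output weights are small (Hajnal, Maass, Pudlák, Szegedy, & Turán, 1993) or the hidden weights are small integers (Forster et al., 2001). With unrestricted weights, only polynomial bounds are known for explicit functions (Kane & Williams, 2016; see also Li, Reichman, Williams, & Wu, 2026). Our proof uses real inputs in an essential way and does not settle that problem. Kůrková (2018) constructed functions on finite domains that require either many units or large output weights.

For real inputs, Eldan and Shamir (2016) separated one from two hidden layers in squared error, with no bound on the weights. Further separations are due to Daniely (2017), Venturi, Jelassi, Ozuch, and Bruna (2022), and Safran, Reichman, and Valiant (2024). Recent work treats the Gaussian measure (Bortolotto, Ganacim, & Oliveira, 2026), product distributions (arXiv:2612.41251), and adjacent larger depths (Safran, 2026). A large squared error, however, is compatible with perfect classification. Telgarsky (2016) did obtain constant lower bounds on classification error, but superpolynomial gaps there need targets of growing depth.

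Several ingredients above have known origins. Comparing a margin with a correlation is the discriminator method of Hajnal et al. (1993). The Fourier estimate in Lemma 3.1 is related to those of Eldan and Shamir (2016) and Venturi et al. (2022), and the count of low frequencies follows Odlyzko (1988). The clusters are modeled on Cartan's (1928) covering lemma. Examining half-spaces in order of priority is familiar from linear decision lists (Turán & Vatan, 1997). The steps that we believe to be new are the recursion (2) and the selection process, in particular Lemmas 5.3 and 5.4.

## 8. Conclusions

For uniformly scattered points in dimension $\lceil\log m\rceil$, an explicit function computed by two small hidden layers requires, with high probability, more shallow units than any polynomial in $\log m$. The bound is $m^{\Omega(1/\log\log m)}$. It holds for signum and rectified linear units, with a threshold output and arbitrary weights.

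The result falls short of what counting gives for random functions, namely a constant error and a number of units nearly linear in $m$. Whether the checkerboard is that hard remains open. The factor $\log\log m$ arises because each stage of the process loses a power of $d$ in scale, while it may reduce the number of active units only by a constant factor. Smooth sigmoids are not covered, and the exponent 25 has not been optimized.
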